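# A MAJORITY FILTER NEEDS NO REFERENCE: THE PRICE OF A VERIFIER WHEN MOST STEPS ARE VALID AND ERRORS LOWER RECOVERABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampled continuations can guide test-time search, but they must be graded against a reference answer or against a consensus that may be wrong. We show when neither is needed. Our search lets two candidate answers each filter the branches as if it were the reference, and follows a branch that both keep. Suppose that each step from a valid prefix errs with probability at most $\epsilon<1/2$, that an error retains at most a fraction $\rho<1$ of a typical sibling's chance of success, and that this chance neither collapses nor leaps along valid traces. The search then finds the correct answer with high probability, however small the single-sample accuracy $v$ is and however popular a wrong answer is. For horizons $H$ between $C\log(1/v)$ and $v^{-o(1)}$, the optimal worst-case number of continuations is $v^{-\kappa+o(1)}$, where

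$$\kappa=2-\frac{\log(1-\epsilon+\epsilon\rho)}{\log(1-\epsilon)}.$$

The lower bound holds for every adaptive search. When errors are fatal ($\rho=0$), $\widetilde O(H^2/v)$ continuations suffice, which matches best-of-$N$ with a perfect verifier up to $H^2$ and logarithms. Counterexamples show that no assumption can be dropped. In particular, if errors lower the chance of success only on average, the cost can be exponential in $H$.

## 1 INTRODUCTION

Repeated sampling often produces a correct answer that voting fails to select (Brown et al., 2024). A policy with accuracy $v$ writes a correct trace within about $1/v$ attempts. Self-consistency (Wang et al., 2023), however, converges to the most common answer, right or wrong (Bay & Yearick, 2026). The usual remedy is an outside signal, such as an outcome verifier or a process reward model (Lightman et al., 2023).

Anonymous (2026) proposes to measure such a signal by what it contributes beyond sampled continuations. In that study, a few continuations per branch select better than official step labels. Those continuations are graded against the reference answer, which a deployed search does not have. The study's substitute, *consensus value*, grades them against the most common answer and therefore rewards the wrong outcome when the consensus is wrong. This leaves open the case in which a verifier matters most. Can continuations alone find an answer that the policy rarely gives, and how many are needed?

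We answer both questions under conditions on the two quantities that the study separates, step validity and recoverability. Its observation that validity works as a *filter* is our starting point. A reference-graded filter can be run with any claimed answer. If it keeps more than half of the branches, then any two claims keep a common branch. Whenever one claim is correct, following that branch is a legitimate run of the reference-graded search, and we need not know which claim it was.

We prove three things.

- **A filter that keeps a majority of the branches needs no reference.** If such a filter leads to the correct answer with probability at least $2/3$ however the kept branches are chosen, then $\widetilde O(1/v)$ searches find that answer without a reference (Theorem 1). The fraction one half is sharp.
- **Recovery from errors sets the exact cost exponent.** Suppose most steps are valid, every error lowers recoverability by a fixed factor, and recoverability neither collapses nor leaps along valid traces. For $C\log(1/v)\le H\le v^{-o(1)}$, the minimax cost is $v^{-\kappa+o(1)}$ continuations (Theorem 2). The exponent rises from $1$ for fatal errors toward $2$ for nearly harmless ones.
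- **Each condition marks a place where a verifier adds more.** Without a valid majority at each step, no budget need beat one sample. With invisible errors or collapsing recoverability, the cost can be exponential in the horizon. With leaps, it can be $v^{-2}$ even for fatal errors (Proposition 1).

Voting needs the correct answer to be the most common outcome of a whole trace. Under our conditions, search needs a majority only at each step, and it never has to recognize two steps as equivalent.

## 2 Validity, Recoverability, and Reference-Free Search

### 2.1 Problems and searches

A *problem* is a finite tree of prefixes with root $s_0$ and depth at most $H$. At each nonterminal prefix $s$, a policy $\pi(\cdot\mid s)$ draws a *branch* $z$, which is $s$ extended by one step. The tree contains only branches of positive probability. Each terminal prefix, or *trace*, carries an answer, and one answer $a^\star$ is correct. The *recoverability* of a prefix is

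$$V(s)=\Pr[\text{a continuation from } s \text{ ends in } a^\star].$$

We assume $V(s_0)\ge v$. Throughout, $v$ and the failure probability $\delta$ lie in $(0,1/2]$, logarithms are natural, and $\widetilde O$ hides logarithmic factors, including those in $1/\delta$.

A *reference-free search* repeatedly picks the root or a prefix it has seen and draws a continuation from it. Its *cost* is the largest number of continuations it can draw, where a single sampled step counts as a whole continuation. It receives no reference answer, labels, or scores. The searches of Theorems 2 and 3 only compare final answers for equality. The lower bounds also allow a search to read the text.

### 2.2 Four conditions on valid steps

The *valid* prefixes form a set, unknown to the search, that contains the root and every prefix of each of its members. Let $q(s)$ be the largest $q$ with

$$\Pr_{z\sim\pi(\cdot\mid s)}[V(z)\ge q]\ge1-\epsilon .$$

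For parameters $\epsilon\in(0,1/2)$, $\rho\in[0,1)$, and $B\ge2$, we consider four conditions, each imposed at every valid nonterminal prefix $s$.

- **(A1) Most steps are valid.** A branch of $s$ is valid with probability at least $1-\epsilon$.
- **(A2) Errors are visible.** Every invalid branch $z$ of $s$ has $V(z)\le\rho\,q(s)$.
- **(A3) No collapse.** Every valid prefix $u$ extending $s$ has $V(u)\ge V(s)/B$.
- **(A4) No leap.** Every valid branch $z$ of $s$ has $V(z)\le B\,V(s)$.

By (A3), every valid trace ends in $a^\star$. Given (A1), condition (A2) holds whenever each invalid branch is at most $\rho$ times as recoverable as each valid sibling. A search may know $\epsilon,\rho,B,H$, and $v$.

The conditions do not restrict how failures are divided among wrong answers, so a single wrong answer may have probability $1-v$. Invalid branches may recover, and valid siblings may differ in recoverability. The valid set also need not agree with human labels. Any set that meets the conditions will do, so a harmless slip can count as valid.

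## 3 Search Design

### 3.1 Filters, duels, and knockouts

A *majority filter* receives a prefix, $K$ sampled branches, and a claimed answer, and keeps more than $K/2$ of the branches. It may draw continuations or consult a judge that is shown the claim. A *filtered search* starts at the root, runs the filter with the claim $a^\star$ at every step, and continues from a kept branch. The filter is *reliable* on a problem if this search ends in $a^\star$ with probability at least $2/3$ under every rule for choosing among kept branches. The rule may use the history and further samples.

A **duel** between answers $a$ and $b$ samples $K$ branches and runs the filter under both claims. It moves to a branch kept under both, repeats until the trace ends, and returns the answer of that trace. A **knockout** on a list of answers starts with the first entry as champion. For each later entry, it replaces the champion by the result of a duel between the two.

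**Theorem 1 (Removing the reference).** *Suppose a majority filter is reliable on a problem with $V(s_0)\ge v$. Let $n=\lceil v^{-1}\log(2/\delta)\rceil$ and $r=\lceil18\log(2n/\delta)\rceil$. Then $n$ sampled traces and at most $nr$ duels find $a^\star$ with probability at least $1-\delta$. (Proof in Appendix A.)*

This theorem uses none of (A1)–(A4).

**Example.** A policy takes two steps and errs at each with probability $1/3$. Every error leads to the same wrong answer $b$. The accuracy is $4/9$, so voting converges to $b$. With many branches and continuations, consensus value ranks the invalid first steps above the valid ones, and a perfect checker on its ties has no valid branch to choose.

Now let each claim keep a bare majority of the branches, those that reach it most often. The claim $a^\star$ keeps only valid branches. The claim $b$ prefers the invalid third but must also keep some valid branches. The duel follows a branch kept by both and ends in $a^\star$.

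### 3.2 A filter made of continuations

Fix slacks $\gamma,\eta>0$ with

$$\epsilon_1=\epsilon+\gamma<\tfrac12,\qquad \rho_1=\rho+5\eta<1,$$

and a failure probability $\beta\in(0,1)$. For a recoverability level $\tau\in(0,1]$, set

$$K=\Big\lceil\frac{\log(2/\beta)}{2\gamma^2}\Big\rceil,\qquad k=\lfloor\epsilon_1K\rfloor,\qquad m(\tau)=\Big\lceil\frac{6B\log(4K/\beta)}{\eta^2\tau}\Big\rceil. \tag{1}$$

A **$\tau$-round** at $s$ samples $K$ branches and $m(\tau)$ continuations from each. Let $\widehat V_{a,i}$ be the fraction of the continuations from branch $i$ that end in $a$, and let $\widehat q_a$ be the $(k+1)$-th smallest of these $K$ fractions. The claim $a$ keeps branch $i$ when

$$\widehat V_{a,i}\ge(\rho+3\eta)\,\widehat q_a. \tag{2}$$

Every claim keeps at least $K-k>K/2$ branches, so this is a majority filter. One set of continuations serves all claims.

## 4 Results

### 4.1 The exact exponent

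Define

$$\lambda(\epsilon,\rho)=\frac{\log(1-\epsilon+\epsilon\rho)}{\log(1-\epsilon)}\in(0,1],\qquad \kappa=2-\lambda(\epsilon,\rho). \tag{3}$$

**Theorem 2 (Cost of reference-free search).** *Fix $\epsilon\in(0,1/2)$, $\rho\in[0,1)$, and $B\ge2$. Consider the problems of depth at most $H$ that satisfy $V(s_0)\ge v$ and (A1)–(A4). Constants below may depend on $\epsilon,\rho,B$.*

*(a) For every $\zeta>0$ there are a constant $C_\zeta$ and a reference-free search of cost at most*

$$C_\zeta\,\big(H\log(2/\delta)\big)^{C_\zeta}\,v^{-\kappa-\zeta}$$

*that returns a valid trace, and hence $a^\star$, with probability at least $1-\delta$ on every such problem.*

*(b) If $\rho=0$, the same guarantee holds at cost $O\big(H^2v^{-1}\log^4(2H/(v\delta))\big)$.*

*(c) There is a constant $C$ such that, whenever $v\le1/C$ and $H\ge C\log(1/v)$, every reference-free search that outputs $a^\star$ with probability at least $2/3$ on all such problems has cost at least $v^{-\kappa}/C$.*

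*In particular, as $v\to0$ with $C\log(1/v)\le H\le v^{-o(1)}$, the optimal cost is $v^{-\kappa+o(1)}$. (Proofs in Appendices B, C, and D.)*

A logarithmic horizon is unavoidable in (c), because (A1) and (A3) force $V(s_0)\ge(1-\epsilon)^H$. Table 1 lists some values of the exponent.

Table 1: The exponent $\kappa$. As $\epsilon\to0$, it tends to $1+\rho$.

| | $\rho=0$ | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.75$ | $\rho=0.9$ |
|---|---|---|---|---|---|
| $\epsilon=0.1$ | 1 | 1.26 | 1.51 | 1.76 | 1.90 |
| $\epsilon=0.4$ | 1 | 1.30 | 1.56 | 1.79 | 1.92 |

### 4.2 Polynomial cost under weaker conditions

A single knockout at the root does not need (A4), and its cost is polynomial in every parameter.

**Theorem 3 (One knockout).** *Under $V(s_0)\ge v$ and (A1)–(A3), a reference-free search returns a valid trace with probability at least $1-\delta$ at cost*

$$\widetilde O\Big(\frac{BH}{(1-2\epsilon)^2(1-\rho)^2\,v^2}\Big).$$

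This yields a guarantee that mentions neither validity nor a gap between siblings.

**Corollary 1 (Most steps do little harm).** *Let $V(s_0)\ge v$ and $\epsilon\in(0,1/2)$. Suppose that at every nonterminal prefix $s$ with $V(s)\ge v/2$, a sampled branch satisfies $V(z)\ge(1-\frac1{4H})V(s)$ with probability at least $1-\epsilon$. Then a reference-free search finds $a^\star$ with probability at least $1-\delta$ at cost $\widetilde O\big(H^3(1-2\epsilon)^{-2}v^{-2}\big)$. (Proofs of both statements in Appendix A.)*

## 5 Why Recovery Sets the Exponent

The following count explains Equation (3). The appendices give the proofs.

Suppose each step errs with probability $\epsilon$ and each error retains a fraction $\rho$ of a valid sibling's recoverability. Write $c=1-\epsilon+\epsilon\rho$. Recoverability is a martingale under the policy, so after $t$ valid steps it has risen from $v$ to $vc^{-t}$. A branch at that depth takes about $c^t/v$ continuations to evaluate.

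The search must also entertain about $1/v$ candidate answers. Different candidates may regard different steps as errors, so a branch at depth $t$ may be valid for only a fraction $(1-\epsilon)^t$ of them. Near the root, evaluation is expensive, but many candidates share each branch. Sharing ends when $(1-\epsilon)^t=v$. At that depth each candidate needs its own branch, whose recoverability is $v^{1-\lambda}$. The total cost there is $v^{-1}\cdot v^{-(1-\lambda)}=v^{-\kappa}$.

The lower bound hides the correct answer behind this bottleneck. The upper bound has to handle errors at unknown depths and valid siblings of unequal recoverability. Its main tool is an inequality (Lemma A.1) showing that, up to the slacks in the filter, $V^{1/\lambda}$ remains a submartingale when rejected branches are assigned the value zero. A few shared random paths therefore carry the correct candidate to a valid prefix of higher recoverability. Candidates that arrive at the same prefix play a cheap knockout there, and only the winners return to play expensive ones nearer the root.

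**Takeaway.** At a fixed accuracy, a policy that recovers from its errors is harder to search without a verifier in the worst case. Avoiding an error then raises recoverability by less, so branches are still expensive when the candidates stop sharing them.

## 6 What a Verifier Adds Beyond Duels

Under (A1), a perfect step checker produces a valid trace with fewer than $2H$ sampled steps in expectation, by resampling each step until it passes. Best-of-$N$ with a perfect outcome verifier uses $\Theta(1/v)$ traces at accuracy $v$. In the regime of Theorem 2, the step checker therefore saves a worst-case factor $v^{-\kappa+o(1)}$. Verified best-of-$N$ saves a factor $v^{-(\kappa-1)+o(1)}$, which shrinks to $\widetilde O(H^2)$ when errors are fatal.

Outside the four conditions, the savings can be much larger. As in Anonymous (2026), let $\bar V_1(s)$ and $\bar V_0(s)$ denote the mean recoverabilities of the valid and the invalid branches of $s$, here weighted by the policy.

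**Proposition 1 (Each condition is needed).** *In (b)–(d), fix $\epsilon\in(0,1/2)$ and require success probability at least $2/3$.*

*(a) If $\epsilon=1/2$ is allowed, there are problems satisfying (A1)–(A4) with $\rho=0$, $B=2$, and $v=2^{-H}$ on which no reference-free search, at any cost, has worst-case success probability above $v$.*

*(b) Fix any $\rho\in(0,1)$ and replace (A2) by $\bar V_0(s)\le\rho\bar V_1(s)$ wherever $s$ has an invalid branch. The worst-case cost is $e^{\Omega(H)}$, even with $v=1/2$ and $B=2$, and even if no invalid branch is more recoverable than a valid sibling.*

*(c) Without (A3), the worst-case cost is $e^{\Omega(H)}$, even with $\rho=0$, $v=\epsilon$, and $B=1/\epsilon$.*

*(d) Without (A4), the worst-case cost is $\Omega(v^{-2})$ as $v\to0$, even with $\rho=0$ and $H=O(\log(1/v))$.*

*(Proof in Appendix D.)*

Part (d) shows that the power of $v$ in Theorem 3 is optimal. Part (a) shows that Theorem 1 needs a majority. On those problems, keeping any fixed fraction below one half of the branches by reference-graded value is reliable once there are enough branches and continuations, yet the reference cannot be removed.

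**Takeaway.** A large average gap between valid and invalid branches does not make a step checker replaceable. An arbitrarily small fixed share of errors that barely change recoverability can make it worth exponentially many continuations.

## 7 Related Work

**Grading branches by continuations.** Reference-graded continuations are a standard source of step labels (Wang et al., 2024). Anonymous (2026) compares them with official labels and prices a tie-breaking score at a single selection point. We take the distinction between validity and recoverability, and the use of continuations as a currency, from that work. Analyses of complete searches often assume an approximate value function (Rohatgi et al., 2025; Golowich et al., 2026), or a critic or comparator that beats chance (Chen et al., 2024; Sunkaraneni et al., 2026). Chen et al. also use a knockout. Our duels build the comparator from the policy's own samples.

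**Selecting without a verifier.** Iwase et al. (2026) weight votes by whether an answer reappears after regeneration. For two answers, their guarantee holds above an accuracy threshold set by the reproduction rates. Our guarantees allow any positive accuracy and any number of answers. Voting on individual steps (Meyerson et al., 2025) requires matching steps across samples. The reward-free beam search of He et al. (2026) requires the optimal prefix to be the most likely one at every depth. These two methods are cheaper when they apply, but our conditions allow every valid step to be individually less likely than a common error.

**Recursive majority.** That a per-step majority determines the answer is classical in essence. Recursive majority (von Neumann, 1956; Mossel, 1998) tolerates arbitrary behavior after an error (Moitra et al., 2016), and with enough branching it needs only (A1) and the correctness of valid traces. It builds a tree of size exponential in $H$ whatever the accuracy. Our contribution is a cost polynomial in $H$ and $1/v$, with the optimal power of $v$.

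**Borrowed ideas.** Settling a dispute between two claims along one path is the idea behind refereed delegation (Canetti et al., 2011) and debate (Irving et al., 2018; Brown-Cohen et al., 2024). Intersecting majorities are the basis of quorum systems (Thomas, 1979). Restarting from paths that reach intermediate levels is multilevel splitting (Glasserman et al., 1999). Lemma D.1 is the usual coupling argument for unstructured search.

## 8 Limitations

The results are worst-case theorems, and we report no experiments. Condition (A1) excludes problems with a step that the policy usually gets wrong. The frequent recovery of invalid-labeled prefixes reported by Anonymous (2026) suggests that human labels will often violate (A2). Whether another valid set meets the conditions for a given model is an empirical question, and the search does not certify that one does. The sample sizes in Equation (1) far exceed current search budgets. We determine the power of $v$ but not the optimal dependence on $H$, and the degree $C_\zeta$ grows as $\zeta$ shrinks. Finally, the correct answer must be unique, and answers must be comparable for equality.

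## 9 Conclusion

When most steps are valid, every error lowers recoverability, and recoverability neither collapses nor leaps along valid traces, continuations alone find the correct answer against any wrong consensus. At the horizons of Theorem 2, the optimal worst-case cost is $v^{-\kappa+o(1)}$. For fatal errors, this is the same power of $v$ that best-of-$N$ achieves with a perfect verifier.

## A Proofs for Filters and Duels

This appendix proves Theorem 1, analyzes a single round, and derives Theorem 3 and Corollary 1.

### A.1 Removing the reference

*Proof of Theorem 1.* List the answers of $n$ sampled traces. The list misses $a^\star$ with probability at most $e^{-nv}\le\delta/2$. Run a knockout in which each match consists of $r$ independent duels and returns their most frequent result.

Two sets of more than $K/2$ branches intersect, so every duel is well defined. A duel with $a^\star$ as one of its claims is a filtered search whose choice rule uses the other claim. It therefore returns $a^\star$ with probability at least $2/3$. By Hoeffding's inequality, a match involving $a^\star$ fails to return it with probability at most $e^{-r/18}\le\delta/(2n)$. If no such match fails, then $a^\star$ becomes champion when it is reached and stays champion. A union bound completes the proof. □

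### A.2 A moment inequality for rejected branches

**Lemma A.1.** *Let $\epsilon\in(0,1)$, $\rho\in[0,1)$, and $p=1/\lambda(\epsilon,\rho)$. Let $X\ge0$ be a bounded random variable with $\Pr[X\ge Q]\ge1-\epsilon$ for some $Q>0$. For every event $R\subseteq\{X\le\rho Q\}$,*

$$\mathbb E[X^p\mathbf 1_{R^c}]\ge(\mathbb EX)^p.$$

*Proof.* Write $c=1-\epsilon+\epsilon\rho$, so that $c^p=1-\epsilon$. Concavity gives $(1-\epsilon)^{1-\rho}\le c$, hence $1/p\le1-\rho$. Thus $p\ge1$ and $p\rho\le p-1$.

Rescale $X$ and $Q$ so that $\mathbb EX=1$. The function $\psi(x)=x^p-1-p(x-1)$ is nonnegative on $[0,\infty)$ and nondecreasing on $[1,\infty)$. Since $\mathbb E[X-1]=0$,

$$\mathbb E[X^p\mathbf 1_{R^c}]-1=\mathbb E[\psi(X)\mathbf 1_{R^c}]+\mathbb E[(p-1-pX)\mathbf 1_R].$$

If $p\rho Q\le p-1$, both terms on the right are nonnegative. Otherwise $Q>1$, because $p\rho\le p-1$. The event $\{X\ge Q\}$ lies in $R^c$, so $\Pr[R]\le\epsilon$ and the right side is at least

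$$(1-\epsilon)\psi(Q)+\epsilon(p-1-p\rho Q)=(cQ)^p+p-1-pcQ=\psi(cQ)\ge0.\qquad\square$$

### A.3 One round

Assume (A1)–(A3). In the rest of Appendix A and in Appendices B and C, put

$$\mu=\lambda(\epsilon_1,\rho_1)\in(0,1),\qquad p=1/\mu,\qquad \sigma=\frac{\tau}{2B}.$$

Note that $\eta<1/5$. Let $\widehat V$ be the frequency of $a^\star$ among $m(\tau)$ continuations from any prefix of recoverability $V$. The Chernoff bound gives

$$|\widehat V-V|\le\eta\max(V,\sigma) \tag{4}$$

except with probability at most $2e^{-\eta^2m(\tau)\sigma/3}\le\beta/(2K)$. For every $\tau'\ge\tau$, inequality (4) implies

$$V\ge\tau'\ \Longrightarrow\ \widehat V\ge\tfrac34\tau'\ \Longrightarrow\ V\ge\tfrac12\tau'. \tag{5}$$

Call a prefix *$\tau$-safe* if it is valid and equals or extends a prefix of recoverability at least $\tau/2$. If $s$ is $\tau$-safe and nonterminal, its valid branches are $\tau$-safe and have recoverability at least $\sigma$ by (A3). Hence $q(s)\ge\sigma$ by (A1).

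In a round at $s$, write $V_i$ for the recoverability of branch $i$ and $\widehat V_i=\widehat V_{a^\star,i}$. The round is *good* if every branch satisfies (4) and at most $k$ branches have $V_i<q(s)$.

**Lemma A.2.** *Given the past, a $\tau$-round at a $\tau$-safe nonterminal prefix is good with probability at least $1-\beta$. In a good round, every branch kept by $a^\star$ is valid, and*

$$\frac1K\sum_{i\text{ kept by }a^\star}V_i^p\ \ge\ \Big(\frac1K\sum_{i=1}^KV_i\Big)^p. \tag{6}$$

*Proof.* Each branch has $V_i<q(s)$ with probability at most $\epsilon$. By Hoeffding's inequality, more than $k$ branches do so with probability at most $e^{-2\gamma^2K}\le\beta/2$. Inequality (4) fails for some branch with probability at most $\beta/2$.

Now consider a good round, and let $Q$ be the $(k+1)$-th smallest $V_i$. Then $Q\ge q(s)\ge\sigma$. By (4), branches with $V_i\ge Q$ have $\widehat V_i\ge(1-\eta)Q$, and branches with $V_i\le Q$ have $|\widehat V_i-V_i|\le\eta Q$. Therefore $|\widehat q_{a^\star}-Q|\le\eta Q$, and the threshold in (2) lies between $(\rho+2\eta)Q$ and $(\rho+4\eta)Q$.

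An invalid branch has $V_i\le\rho Q$ by (A2). Hence $\widehat V_i\le(\rho+\eta)Q$, and it is rejected.

A branch with $V_i\ge Q$ is kept, because $1-\eta>\rho+4\eta$. Every rejected branch therefore has $V_i<Q$, and so

$$V_i\le\widehat V_i+\eta Q\le\rho_1Q.$$

At least $(1-\epsilon_1)K$ branches have $V_i\ge Q$. Lemma A.1, applied with parameters $(\epsilon_1,\rho_1)$ to a uniformly chosen branch, gives (6). □

Call a run of a search *regular* if, for every level $\tau$, each $\tau$-round that it plays at a $\tau$-safe prefix is good. A search with at most $D$ rounds is regular with probability at least $1-D\beta$.

**Lemma A.3.** *In a regular run, consider a duel that starts at a $\tau$-safe prefix, uses $\tau$-rounds, and has $a^\star$ as a claim. It ends in a valid trace. A knockout of such duels on a list containing $a^\star$ returns $a^\star$.*

*Proof.* The duel moves only to branches kept by $a^\star$. By Lemma A.2 and induction, it stays at $\tau$-safe prefixes. Its final trace is valid and so has answer $a^\star$. In a knockout, $a^\star$ therefore wins every duel that it enters. □

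### A.4 One knockout at the root

*Proof of Theorem 3.* Take $\gamma=(1-2\epsilon)/4$, $\eta=(1-\rho)/6$, $n=\lceil v^{-1}\log(3/\delta)\rceil$, and $\beta=\delta/(3nH)$. List the answers of $n$ sampled traces and run a knockout from the root with $v$-rounds. Then run a *closing duel* from the root with $v$-rounds, in which both claims equal the winner, and return its trace.

The list misses $a^\star$ with probability at most $\delta/3$. There are at most $nH$ rounds, so the run is irregular with probability at most $\delta/3$. The root is $v$-safe, so Lemma A.3 gives correctness. The cost is at most $n+nHK(m(v)+1)$, which is the stated bound by (1). □

*Proof of Corollary 1.* Declare the root valid, and declare a branch $z$ of a valid prefix $s$ valid when $V(z)\ge(1-\frac1{2H})V(s)$. Since $(1-\frac1{2H})^H\ge\frac12$, condition (A3) holds with $B=2$ and every valid prefix has $V\ge v/2$. The hypothesis then gives (A1) and $q(s)\ge(1-\frac1{4H})V(s)$. Because $(1-\frac1{4H})^2\ge1-\frac1{2H}$, condition (A2) holds with $\rho=1-\frac1{4H}$. Apply Theorem 3. □

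## B The Upper Bound with Recovery

This appendix proves Theorem 2(a) and assumes (A1)–(A4).

### B.1 Shared paths reach higher recoverability

Let $v\le\tau\le\tau'\le1$. A *$(\tau,\tau')$-scout* from a nonterminal prefix $s$ plays a $\tau$-round, moves to a uniformly chosen one of its $K$ branches, and repeats until the trace ends. An answer $a$ *reaches* a prefix $u\ne s$ on this path if two conditions hold:

1. The claim $a$ kept every branch on the path from $s$ to $u$.
2. The frequency of $a$ at $u$, in the round that produced $u$, was at least $\frac34\tau'$.

The path does not depend on $a$, so all answers share it.

**Lemma B.1.** *Let $s$ be valid and nonterminal with $V(s)\ge\tau/2$, and let $\beta\le(v/2)^p/(2H)$. Then $a^\star$ reaches some prefix on a scout from $s$ with probability at least*

$$\frac12\Big(\frac{\tau}{2B\tau'}\Big)^p.$$

*In a regular run, every prefix $u$ that $a^\star$ reaches is valid and has $V(u)\ge\tau'/2$.*

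*Proof.* The second claim follows from Lemma A.2, by induction along the path, and from (5).

For the first, let $u_0=s,u_1,\dots$ be the path. Let $I_t$ indicate that the first $t$ rounds were good and that $a^\star$ kept $u_1,\dots,u_t$, with $I_0=1$. When $I_t=1$, the prefix $u_t$ is $\tau$-safe. Let $T$ be the first $t\ge1$ with $I_t=0$ or $V(u_t)\ge\tau'$. A valid trace has $V=1$, so $T$ occurs no later than the end of the path and $T\le H$.

Put $Y_t=I_tV(u_t)^p$. On $\{t<T\}$, let $\bar V\in[0,1]$ be the mean recoverability of the next $K$ branches. Its conditional expectation is $V(u_t)$. By (6) and Jensen's inequality,

$$\mathbb E[Y_{t+1}\mid\text{past}]\ \ge\ \mathbb E[\bar V^p\mathbf 1\{\text{good}\}\mid\text{past}]\ \ge\ V(u_t)^p-\beta=Y_t-\beta.$$

Summing over $t$ and using $V(s)\ge v/2$ gives

$$\mathbb E[Y_T]\ge V(s)^p-H\beta\ge\tfrac12V(s)^p.$$

If $I_T=1$, then (A4) gives $V(u_T)\le BV(u_{T-1})\le B\max(\tau',V(s))$. Hence

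$$\Pr[I_T=1]\ge\frac12\Big(\frac{V(s)}{B\max(\tau',V(s))}\Big)^p\ge\frac12\Big(\frac{\tau}{2B\tau'}\Big)^p.$$

On this event $V(u_T)\ge\tau'$, so $a^\star$ reaches $u_T$ by (5). □

### B.2 The multilevel knockout

*Proof of Theorem 2(a).* By continuity of $\lambda$, choose $\gamma$ and $\eta$ so that $\mu\ge\lambda(\epsilon,\rho)-\zeta/3$. Then choose an integer $J\ge1$ with $\mu^{J+1}\le\zeta/3$. These choices depend only on $\epsilon,\rho,\zeta$. Define

$$\tau_j=v^{\,1-\mu+\mu^{j+1}}\quad(0\le j\le J),\qquad N_j=\Big\lceil2\Big(\frac{2B\tau_{j+1}}{\tau_j}\Big)^p\log\frac{3J}{\delta}\Big\rceil\quad(0\le j<J).$$

Then $v=\tau_0<\tau_1<\dots<\tau_J<1$.

**The search.** The procedure $\mathrm{Solve}(s,\Lambda,j)$ takes a prefix, a nonempty set of answers, and a level. It returns one answer.

1. If $s$ is terminal, return its answer.
2. If $j<J$, run $N_j$ independent $(\tau_j,\tau_{j+1})$-scouts from $s$. Assign each $a\in\Lambda$ to the first prefix that it reaches, and discard it if there is none. For each prefix $u$ with a nonempty assigned set $\Lambda_u$, call $\mathrm{Solve}(u,\Lambda_u,j+1)$. Replace $\Lambda$ by the set of returned answers.
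3. Return the winner of a knockout on $\Lambda$ from $s$ with $\tau_j$-rounds. If $\Lambda$ is empty, return an arbitrary answer.

The search collects the answers of $n=\lceil v^{-1}\log(3/\delta)\rceil$ sampled traces in a set $\Lambda_0$. It calls $\mathrm{Solve}(s_0,\Lambda_0,0)$ and ends with a closing duel.

The input sets of the calls at any one level are disjoint subsets of $\Lambda_0$, so each level has at most $n$ calls. The number of rounds is therefore at most

$$D=(J+1)\,nH\big(n+\max_jN_j\big)+H.$$

This bound does not depend on $\beta$, and we take

$$\beta=\min\Big\{\frac{\delta}{3D},\ \frac{(v/2)^p}{2H}\Big\}.$$

With $L=\log(2H/(v\delta))$, we have $\log(1/\beta)=O(L)$. By (1), a $\tau$-round costs $O(L^2/\tau)$.

**Correctness.** Call an invocation $\mathrm{Solve}(s,\Lambda,j)$ *on track* if $a^\star\in\Lambda$, the prefix $s$ is valid, and $V(s)\ge\tau_j/2$. By disjointness, each level has at most one such call. Each of the following events has probability at most $\delta/3$:

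- The set $\Lambda_0$ misses $a^\star$.
- The run is irregular.
- In some on-track call with $j<J$ and $s$ nonterminal, $a^\star$ reaches no prefix.

The last bound follows from Lemma B.1 and the choice of $N_j$, with a union bound over the $J$ levels.

Suppose none of these events occurs. We show by downward induction on $j$ that every on-track call returns $a^\star$. If $s$ is terminal, it is a valid trace and its answer is $a^\star$. If $j=J$, Lemma A.3 applies. Otherwise $a^\star$ is assigned to a prefix whose call is on track by Lemma B.1. That call returns $a^\star$ by induction, and $a^\star$ then wins the knockout at $s$ by Lemma A.3. The initial call is on track, so the closing duel returns a valid trace.

**Cost.** A call at level $j<J$ makes at most $N_jH$ subcalls. The number of calls at level $j$ is therefore at most

$$G_j=\prod_{i<j}N_iH=O\big((HL)^j(\tau_j/v)^p\big).$$

Each call at level $j<J$ runs $N_j$ scouts and at most $N_jH$ duels, so that level uses at most $2HG_{j+1}$ rounds. The levels were chosen so that

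$$\frac{(\tau_{j+1}/v)^p}{\tau_j}=v^{-1+\mu^{j+1}}\cdot v^{-1+\mu-\mu^{j+1}}=v^{-2+\mu}.$$

Each level $j<J$ thus costs $O\big((HL)^{J+2}v^{-2+\mu}\big)$.

At level $J$ the lists are disjoint, so there are at most $n$ duels in total. They cost

$$O(nHL^2/\tau_J)=O\big(HL^3v^{-2+\mu-\mu^{J+1}}\big).$$

The initial traces and the closing duel cost $O(HL^2/v)$. The total is $O\big((HL)^{J+3}v^{-\kappa-2\zeta/3}\big)$. Absorbing the powers of $\log(1/v)$ into $v^{-\zeta/3}$ gives the stated bound. □

## C The Upper Bound with Fatal Errors

When $\rho=0$, the first invalid step has recoverability zero, and so do all its extensions. Every prefix with $V>0$ is therefore valid. This lets ordinary traces replace the scouts.

*Proof of Theorem 2(b).* We first claim that for $\tau\in[v,1]$,

$$\Pr[\text{a sampled trace passes through a prefix with }V\ge\tau]\ \ge\ \frac{v}{B\tau}. \tag{7}$$

This is clear if $V(s_0)\ge\tau$. Otherwise stop the martingale $V$ when it first reaches $\tau$ or the trace ends. If it reaches $\tau$, the prefix is valid and its value is at most $B\tau$ by (A4). If it does not, its final value is zero. Optional stopping gives (7).

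**The search.** Take $\gamma,\eta,n$ as in the proof of Theorem 3. Let $J=\lfloor\log_2(1/v)\rfloor$ and $\tau_j=2^jv$. Start with the answers of $n$ sampled traces as the list. For $j=J,J-1,\dots,1$, do the following.

1. Sample $N_j=\lceil B2^j\log(3J/\delta)\rceil$ fresh traces from the root. Draw $m(\tau_j)$ fresh continuations from each of their at most $N_j(H+1)$ prefixes.
2. Assign each listed answer to the first of these prefixes at which its frequency is at least $\frac34\tau_j$. Discard it if there is none.
3. At each prefix with assigned answers, run a knockout on them with $\tau_j$-rounds. The winners form the new list.

As stage $0$, run a knockout from the root with $v$-rounds and then a closing duel. If the list ever becomes empty, return an arbitrary trace.

**Cost.** Let $L=\log(2H/(v\delta))$. The initial list has $n=O(2^JL)$ entries, and the list after stage $j\ge1$ has at most $N_j(H+1)$. Stage $j$ therefore uses $O(2^jHL)$ duels and frequency estimates. Take $\beta$ to be $\delta/3$ divided by the resulting bound on the total number of rounds and estimates. Then $\log(1/\beta)=O(L)$, and a duel at stage $j$ costs $O(HL^2/(2^jv))$. Each of the $J+1=O(L)$ stages thus costs $O(H^2L^3/v)$.

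**Correctness.** With probability at least $1-\delta$, three things hold. The initial list contains $a^\star$. By (7), every stage $j\ge1$ samples a prefix with $V\ge\tau_j$. The run is regular, and all frequency estimates for $a^\star$ in step 1 satisfy (4).

By (5), each stage $j\ge1$ then assigns $a^\star$ to a prefix with $V\ge\tau_j/2$. This prefix is valid, hence $\tau_j$-safe, so $a^\star$ survives by Lemma A.3. The same lemma applies at stage $0$. □

## D Lower Bounds

This appendix proves Theorem 2(c) and Proposition 1. Constants may depend on $\epsilon$ and $\rho$.

### D.1 Hiding the correct answer

Fix a base policy $P_0$ and candidate answers $[n]=\{1,\dots,n\}$ with $n\ge2$. Certain prefixes, called *gates*, are followed by one final step that outputs an answer. Each gate has a *code* $y\in[d]^h$ and a set of at most $M$ *eligible* candidates. Given a secret $\omega\in[d]^h$, a full or partial code is *clean* if it differs from $\omega$ in each of its coordinates.

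The problem $P_{a,\omega}$ has correct answer $a$. It agrees with $P_0$ except that every gate with a clean code at which $a$ is eligible outputs $a$ with certainty. Put

$$w=(1-1/d)^h.$$

**Lemma D.1.** *A search that outputs the correct answer with probability at least $2/3$ on every $P_{a,\omega}$ has cost at least $n/(6Mw)$.*

*Proof.* Let $N$ be the cost. Draw $a$ and $\omega$ independently and uniformly. Couple the run on $P_{a,\omega}$ with a run on $P_0$, stopped after $N$ continuations, so that they agree until a continuation passes through a modified gate.

The run on $P_0$ is independent of $(a,\omega)$. Each of its continuations passes through at most one gate, and that gate is modified with probability at most $Mw/n$. Its output equals $a$ with probability at most $1/n\le1/2$. Hence $2/3\le1/2+NMw/n$. □

We use two kinds of step. A *code step* writes a uniform symbol of $[d]$, where $d=\lceil1/\epsilon\rceil\ge3$ unless stated otherwise.

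A *marking step at rate $\alpha$* groups the candidates by how many marks they have received. In a group of size $r$, it marks a uniformly random subset whose size is $\lfloor\alpha r\rfloor$ or $\lceil\alpha r\rceil$, with mean $\alpha r$. The text of the step is the marked set. Given the past, each candidate is marked with probability exactly $\alpha$, and each group receives more than $\alpha r-1$ marks. After any $T$ such steps, the number of unmarked candidates is therefore at most

$$(1-\alpha)^Tn+1/\alpha. \tag{8}$$

### D.2 The matching exponent

*Proof of Theorem 2(c).* Write $\lambda=\lambda(\epsilon,\rho)$, $c=1-\epsilon+\epsilon\rho=(1-\epsilon)^\lambda$, and $A=1+1/(1-c)$.

**Parameters.** Let $T$ be the largest integer with $\frac2{3A}(1-\epsilon)^T\ge v$, and set

$$n=\lfloor(1-\epsilon)^{-T}\rfloor=\Theta(1/v),\qquad g=\Big(\frac{c}{1-\epsilon}\Big)^T=\Theta(v^{\lambda-1}).$$

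For small $v$ we have $T\ge1$, $n\ge2$, and $g\ge1$. Let $h$ be the least integer with $w=(1-1/d)^h\le1/(Ag)$. Then $w\ge2/(3Ag)$.

**The base policy.** It takes $T$ marking steps at rate $\epsilon$, then $h$ code steps, and arrives at a gate. Its depth is $T+h+1=O(\log(1/v))$. Let $\ell_a$ be the number of marks on candidate $a$. The eligible candidates are those with $\ell_a=0$, so (8) allows $M=1+1/\epsilon$. The gate outputs each candidate with $\ell_a\ge1$ with probability $w\rho^{\ell_a}$, and otherwise outputs the extra answer $0$.

These probabilities sum to at most one. To see this, let $W=\sum_a\rho^{\ell_a}$, with $0^0=1$. After one marking step, a group of size $r$ that had $\ell$ marks contributes at most $\rho^\ell(cr+1-\rho)$ to $W$. Summing over $\ell$ shows that the step takes $W$ to at most $cW+1$. At every gate, therefore,

$$W\le c^Tn+\frac1{1-c}\le Ag\le\frac1w.$$

**The four conditions.** In $P_{a,\omega}$, call a prefix valid if $a$ is unmarked and the code written so far is clean. After the marking steps, the recoverability is $w\rho^{\ell_a}$. For $\ell_a=0$ this is the probability of a clean code, and for $\ell_a\ge1$ it is the output probability at the gate. After $t\le T$ marking steps it is therefore

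$$V=w\,\rho^{\ell_a}c^{T-t}.$$

In particular, $V(s_0)=wc^T\ge\frac2{3A}(1-\epsilon)^T\ge v$. From a valid prefix there are three cases.

- A marking step is invalid with probability $\epsilon$. Every valid branch has recoverability $V(s)/c=q(s)$, and every invalid branch has $\rho\,q(s)$.
- A code step is invalid with probability $1/d\le\epsilon$. A valid branch multiplies $V$ by $d/(d-1)$, and an invalid branch has $V=0$.
- The final step is always valid and leaves $V=1$.

Every valid step multiplies $V$ by a factor in $[1,2]$, so (A1)–(A4) hold for every $B\ge2$. Lemma D.1 now bounds the cost from below by

$$\frac{n}{6Mw}\ge\frac{ng}{6M}=\Omega(v^{-2+\lambda})=\Omega(v^{-\kappa}).\qquad\square$$

### D.3 Dropping one condition

*Proof of Proposition 1.*

**(a)** The policy writes $H$ fair bits, and the answer is the resulting string. Any string can be declared correct, with its prefixes as the valid set. This satisfies (A1)–(A4) with $\epsilon=1/2$, $\rho=0$, and $B=2$. The policy is the same in all $2^H$ problems, so the average success probability of any search is at most $2^{-H}$.

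**(b)** Take $n=M=2$, $h=H-1$, and $d=\lceil2/(\epsilon\rho)\rceil$. Each of the first $h$ steps ends the trace with probability $\epsilon$, with a uniform answer in $\{1,2\}$. Otherwise it is a code step. A complete code is a gate at which both answers are eligible, and $P_0$ outputs a uniform answer there.

In $P_{a,\omega}$, the valid prefixes are the clean codes and their terminal branches with answer $a$. A step is invalid with probability at most $\epsilon/2+1/d\le\epsilon$. Every valid prefix has $V\in[1/2,1]$, which gives (A3) and (A4) with $B=2$ and $v=1/2$.

Before the gate, the invalid branches consist of mass $\epsilon/2$ with $V=0$ and mass at most $1/d$ with $V=1/2$. None is more recoverable than a valid sibling, and

$$\bar V_0(s)\le\frac1{d\epsilon}\le\frac\rho2\le\rho\,\bar V_1(s).$$

Lemma D.1 gives cost at least $(1-1/d)^{-(H-1)}/6$.

**(c)** Take $n=M=2$ and $h=H-2$. The first step ends the trace with answer $1$ or answer $2$, each with probability $\epsilon$, and otherwise writes a blank. The blank is followed by $h$ code steps and a gate, where both answers are eligible and $P_0$ outputs $0$.

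In $P_{a,\omega}$, the valid prefixes are the root, the blank followed by a clean code, and the traces ending in $a$. Each step errs with probability at most $\epsilon$, and every error is fatal. We have $V(s_0)\ge\epsilon$, so the first step multiplies $V$ by at most $1/\epsilon$. Later valid steps multiply it by at most $3/2$. Lemma D.1 gives cost at least $(1-1/d)^{-(H-2)}/6$.

**(d)** Choose $h$ so that $v\le w\le3v/2$. Let $n=\lfloor1/(2w)\rfloor$, and let $T$ be the least integer with $(1-\epsilon/2)^Tn\le1$.

Each of the first $T$ steps ends the trace with probability $\epsilon/2$. Given that it does, it outputs each unmarked candidate with probability $(2-\epsilon/2)w$ and outputs $0$ otherwise. These probabilities sum to at most $2nw\le1$. If the step does not end the trace, it is a marking step at rate $\epsilon/2$. Then come $h$ code steps and a gate, where the unmarked candidates are eligible and $P_0$ outputs $0$. By (8) we may take $M=1+2/\epsilon$. The depth is $O(\log(1/v))$.

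In $P_{a,\omega}$, the valid prefixes are the nonterminal ones with $a$ unmarked and a clean code, together with the traces ending in $a$. Each step errs with probability at most $\epsilon$, and every error is fatal. Backward induction shows that each valid nonterminal prefix of depth at most $T$ has $V=w$, because

$$\frac\epsilon2\Big(2-\frac\epsilon2\Big)w+\Big(1-\frac\epsilon2\Big)^2w=w.$$

Thus $V(s_0)\ge v$, and $V$ never decreases along a valid trace. Conditions (A1)–(A3) hold with $\rho=0$, and Lemma D.1 gives cost at least $n/(6Mw)=\Omega(v^{-2})$. □
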